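# Ultimate Extensions for the Shapley Value of Aggregate Conjunctive Queries: An Infinite Hierarchy under Turing Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Standke and Kimelfeld (2025) identified four tractability frontiers for the Shapley value of aggregate conjunctive queries (CQs) without self-joins and with localized value functions. They asked whether the narrowest one, the class of sq-hierarchical CQs, is the "ultimate extension" of a single relation: does tractability over one relation always extend to this class?

We answer this question and determine how far such extension theorems can go. We assign to every q-hierarchical CQ a *height*, which is zero exactly for the sq-hierarchical CQs, and we fix a base query $P_d$ of each height $d$. The query $P_0$ is a single atom with a projection. For every rational-valued aggregate function whose Shapley values on $P_0$ have polynomial length, all CQs of height at most $d$ reduce to $P_d$ in polynomial time. The case $d=0$ answers the question affirmatively.

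Our main result is a matching, unconditional lower bound. We construct one aggregate function for which every q-hierarchical CQ of height greater than $d$, with a suitable localized value function, has no polynomial-time Turing reduction to $P_d$, even a randomized one. Hence, no finite set of q-hierarchical CQs is complete for that class. This aggregate function is computable, but we do not claim that it is computable in polynomial time. Assuming $\mathrm{FP}\ne\#\mathrm P$, we also obtain an oracle relative to which every height bound defines the tractability frontier of a polynomial-time aggregate function.

## 1 Introduction

The Shapley value divides the result of a database query among the facts that produce it. Livshits, Bertossi, Kimelfeld, and Sebag [12] began the study of its complexity. They classified the conjunctive queries (CQs) without self-joins for the aggregate functions sum and count. Abramovich et al. [1] gave algorithms for min and max.

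Standke and Kimelfeld [15] studied queries $\alpha\circ\tau\circ Q$, where the *value function* $\tau$ turns each answer of $Q$ into a number and $\alpha$ aggregates these numbers. They assume that $\tau$ is *localized*, that is, determined by one atom. The *tractability frontier* of $\alpha$ is the class of CQs without self-joins that are tractable for every such $\tau$. Assuming $\mathrm{FP}\neq\#\mathrm P$, the known frontiers form a decreasing chain:

- ∃-hierarchical CQs, for sum and count;
- all-hierarchical CQs, for min, max, and count-distinct;
- q-hierarchical CQs, for average and quantiles;
- sq-hierarchical CQs, for has-duplicates.

They left open whether the chain ends there, in the sense that every aggregate function tractable over a single relation is tractable on all sq-hierarchical CQs. A positive answer would let one query represent a whole class, for all aggregate functions at once. One may then ask whether the next class also has a representative. The natural candidate is $Q(x,y)\leftarrow R(x,y),S(y)$, since their hardness proof for has-duplicates embeds it in every q-hierarchical CQ that is not sq-hierarchical.

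In this paper, we show that a single relation does represent the sq-hierarchical CQs, and that the q-hierarchical CQs have no representative. We assume throughout that CQs have no self-joins, value functions are localized, and aggregate functions are rational-valued.

**Contributions.** We define the *height* of a q-hierarchical CQ and a base query $P_d$ of height $d$ (see Figure 1). We prove the following.

1. Every CQ of height at most $d$ reduces to $P_d$, for every aggregate function whose Shapley values on $P_0$ have polynomial length (Theorem 4.1). The length condition holds whenever $P_0$ is tractable, so this resolves the open problem (Corollary 6.1).
2. The height bound is exact. For a single computable, integer-valued aggregate function that satisfies the length condition, every q-hierarchical CQ of height greater than $d$ has a value function with which it does not reduce to $P_d$ (Theorem 5.1). This holds for all $d$, covers adaptive and randomized reductions, and needs no complexity assumption.
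3. If $\mathrm{FP}\ne\#\mathrm P$, then relative to some oracle, infinitely many tractability frontiers lie between those of has-duplicates and average (Theorem 6.3). So no relativizing argument can show that there are only finitely many frontiers.

| Height | Example | Least base query to which it reduces for every aggregate function in item 1 |
|---|---|---|
| 0 | $Q(x,z)\leftarrow R(x,y),S(x),T(z)$ | $P_0$ |
| 1 | $Q(x,y)\leftarrow R(x,y),S(y)$ | $P_1$ |
| 2 | $Q(x,y,z)\leftarrow R(x,y),S(y,z)$ | $P_2$ |
| 2 | $Q(x,y,z)\leftarrow R(x,y,z),S(y,z),T(z)$ | $P_2$ |

*Figure 1. Heights of some q-hierarchical CQs. Height zero coincides with being sq-hierarchical.*

The reason for the hierarchy is algebraic. An aggregate function acts linearly on the generating polynomial of the random bag of values. For a q-hierarchical CQ, this polynomial has an arithmetic formula whose depth is governed by the height. We show that Shapley values on $P_d$ suffice to evaluate the aggregate on all formulas of the corresponding depth. Conversely, the formulas of $P_d$ have coefficient matrices of small rank, while every CQ of greater height can produce a matrix of much larger rank.

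**Earlier techniques.** Deutch et al. [6] reduced Shapley values to probabilistic query evaluation. Kara, Olteanu, and Suciu [9] and Bienvenu, Figueira, and Lafourcade [5] gave reductions from counting to Shapley values, and our Lemma 4.2 adapts the duplication argument of [9]. Removing weights by Chinese remaindering goes back to Valiant [16]. Our use of exponentials is related to Saxena's duality trick [14].

The rank separation that we need (Lemma 5.2) is a constant-degree form of the depth hierarchy of Limaye, Srinivasan, and Tavenas [10, 11]; see also [4]. We claim no novelty for it, and include a proof to obtain our parameters. The new steps are the exact correspondence between query height and formula depth, and its conversion into a lower bound against Turing reductions.

**Organization.** Section 2 gives the definitions, and Section 3 describes the generating polynomials. Section 4 proves the reduction and Section 5 the lower bound. Section 6 draws consequences for tractability frontiers, and Section 7 concludes. Two proofs are deferred to the Appendix.

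## 2 Preliminaries

**Aggregate queries.** Constants are rational numbers written in binary, and $[k]=\{1,\dots,k\}$. A *value function* $\tau$ maps the answers of a CQ $Q$ to rationals in polynomial time. It is *localized* on an atom $R$ if it depends only on the free variables of $R$. An *aggregate function* $\alpha$ maps finite bags of rationals to rationals, with $\alpha(\emptyset)=0$. The result of $\alpha\circ\tau\circ Q$ on a database $D$ is $\alpha(\{\!\!\{\tau(t)\mid t\in Q(D)\}\!\!\})$.

**The Shapley value.** Each fact of $D$ is *endogenous* or *exogenous*. Start with the exogenous facts and insert the endogenous ones in a uniformly random order. The Shapley value of an endogenous fact $f$ is the expected change in the query result when $f$ is inserted. We write $\mathrm{SV}(\alpha,\tau,Q)$ for the problem of computing it from $(D,f)$. The symbol $\le$ between problems denotes polynomial-time Turing reducibility. A *randomized* reduction must return the exact value with probability at least $2/3$.

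**Hierarchical CQs.** Let $\mathrm{atoms}(x)$ be the set of atoms that contain the variable $x$. A CQ is *q-hierarchical* [3] if any two of these sets are nested or disjoint, and whenever $x$ is free and $\mathrm{atoms}(x)\subsetneq\mathrm{atoms}(y)$, the variable $y$ is free too. It is *sq-hierarchical* [15] if, in addition, no free $x$ has such a $y$. We use two results of Standke and Kimelfeld.

**Theorem 2.1** ([15, Theorems 5.1 and 6.1]). *Let $Q$ be a CQ without self-joins. If $Q$ is q-hierarchical, then $\mathrm{SV}(\mathsf{Avg},\tau,Q)\in\mathrm{FP}$ for every localized $\tau$. Otherwise, the problem is #P-hard for some localized $\tau$. The same holds for has-duplicates, with "sq-hierarchical" in place of "q-hierarchical."*

**Height.** Let $Q$ be q-hierarchical, and let $R$ be one of its atoms. The distinct sets $\mathrm{atoms}(x)$, for the free variables $x$ of $R$, form a chain $A_1\supsetneq\dots\supsetneq A_r$. Let $X_i$ be the set of free variables with $\mathrm{atoms}(x)=A_i$. Let $A_0$ be the set of all atoms, let $A_{r+1}=\emptyset$, and put $S_i=A_i\setminus A_{i+1}$ for $0\le i\le r$.

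A level $i$ with $1\le i<r$ is a *filter* if every free variable of $S_i$ occurs in $R$. Otherwise it is a *multiplier*. A filter has *cost* 1 and a multiplier has cost 2. Let $h(Q,R)$ be the total cost of these levels. The *height* of $Q$ is $h(Q)=\max_R h(Q,R)$. It is zero exactly when $r\le1$ for every atom, that is, when $Q$ is sq-hierarchical.

**Base queries.** For $d\ge0$, define
$$P_d(x_0,\dots,x_d,v)\leftarrow R_0(x_0,y_0),\ R_1(x_0,x_1,y_1),\ \dots,\ R_d(x_0,\dots,x_d,v,y_d).$$
In particular, $P_0(x_0,v)\leftarrow R_0(x_0,v,y_0)$. The atom $R_d$ has $d$ filter levels, and $h(P_d)=d$. We write $\mathrm{SV}_d(\alpha)$ for the Shapley problem of $P_d$ with the value function that returns $v$.

We call $\alpha$ *polynomially bounded* if the outputs of $\mathrm{SV}_0(\alpha)$ have length polynomial in the input size. This includes every integer-valued $\alpha$ with outputs of polynomial length, and every $\alpha$ with $\mathrm{SV}_0(\alpha)\in\mathrm{FP}$.

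## 3 General Machinery

### 3.1 Generating Polynomials

Introduce an indeterminate $z_v$ for each value $v$. For a bag $B$, put $z^B=\prod_{v\in B}z_v$, with multiplicities. Let $L$ be the linear functional defined by $L(z^B)=\alpha(B)$.

Keep each endogenous fact of $D$ independently with probability $p$. Let $G_D(p)$ be the expectation of $z^B$, where $B$ is the resulting bag of values. Let $\partial_fG_D$ be the generating polynomial with $f$ made exogenous, minus the one with $f$ deleted. With $n$ endogenous facts, a set of $j$ predecessors of $f$ has Shapley weight $\int_0^1p^j(1-p)^{n-1-j}dp$. This gives Owen's formula [13], and the chain rule gives the second identity:
$$\mathrm{Shapley}(f)=\int_0^1L(\partial_fG_D(p))\,dp,\qquad \frac{d}{dp}G_D=\sum_{f\text{ endogenous}}\partial_fG_D.\tag{1}$$

### 3.2 The Tree of a Database

Let $Q$ be q-hierarchical and let $\tau$ be localized on $R$. A *node of level $i$* is an assignment of constants of $D$ to $X_1\cup\dots\cup X_i$. Its children are its extensions to level $i+1$. The nodes of level $r$ are the *leaves*, and each leaf $\nu$ determines a value $\tau(\nu)$.

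For a node $\nu$ of level $i$, apply $\nu$ to the atoms of $S_i$ and regard them as a CQ whose head consists of the remaining free variables. Let $M_\nu$ be the random number of its answers, with $M_\nu=1$ if $S_i$ is empty. For integers $m\ge0$, define
$$G_{\nu,m}=\sum_j\Pr[M_\nu=j]\,H_{\nu,mj},\qquad
H_{\nu,m}=\begin{cases}z_{\tau(\nu)}^m&\text{if $\nu$ is a leaf,}\\ \prod_{\nu'\text{ child of }\nu}G_{\nu',m}&\text{otherwise.}\end{cases}\tag{2}$$

**Lemma 3.1.** *We have $G_D=G_{\mathrm{root},1}$. For rational $p\in[0,1]$, the distributions of the $M_\nu$ are computable in polynomial time. On filter levels, $M_\nu\in\{0,1\}$.*

*Proof.* Suppose that a variable $y$ occurs both inside and outside some $A_i$ with $1\le i\le r$. Then $\mathrm{atoms}(y)\supsetneq A_i$, so $y$ is free and occurs in $R$. Hence, each variable outside $X_1\cup\dots\cup X_r$ is confined to one $S_i$. The number of answers that extend a leaf is therefore the product of the $M_\nu$ on the path from the root to that leaf.

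Distinct nodes depend on disjoint sets of facts, because there are no self-joins and every atom of $S_i$ contains $X_1,\dots,X_i$. So the $M_\nu$ are independent, and conditioning on them from the root downward gives (2).

The CQ of a node is q-hierarchical, and it is Boolean on filter levels. The distribution of its number of answers is computed recursively, as in [15, Section 5.1]. A disconnected CQ gives a product of independent counts. A connected non-Boolean CQ has a free variable in all of its atoms, and gives a sum of independent counts. A connected Boolean CQ gives a disjunction of independent events. ∎

For $P_d$, the recursion takes a simple form. A *weighted forest* $F$ has $d+1$ levels, a weight $c_\nu$ on every node, and a value on every node of the last level. Put
$$\Phi(F)=\prod_{\nu\text{ root of }F}\bigl(1+c_\nu(H_\nu-1)\bigr),\tag{3}$$
where $H_\nu=z_v$ for a last-level node with value $v$, and otherwise $H_\nu$ is $\Phi$ of the forest below $\nu$.

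For a database $D$ of $P_d$, we have $G_D(p)=\Phi(F)$ for a forest with at most $|D|$ nodes. The facts of a node differ only in their last attribute. Its weight is $1$ if one of them is exogenous, and $1-(1-p)^k$ if they are $k$ endogenous facts. Conversely, every forest with weights of these two kinds comes from a database.

## 4 Reductions to the Base Queries

**Theorem 4.1.** *Let $\alpha$ be polynomially bounded, and let $Q$ be a q-hierarchical CQ without self-joins with $h(Q)\le d$. Then $\mathrm{SV}(\alpha,\tau,Q)\le\mathrm{SV}_d(\alpha)$ for every localized $\tau$.*

In this section, all algorithms have an oracle for $\mathrm{SV}_d(\alpha)$.

### 4.1 Arbitrary Weights

**Lemma 4.2.** *Given a database $D$ for $P_d$, we can compute the polynomial $L(G_D(p))\in\mathbb Q[p]$ in time polynomial in the size of $D$ and the lengths of the oracle answers. In particular, we can evaluate $\alpha$ on any bag.*

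*Proof.* If all facts are made endogenous, their Shapley values sum to the query result on $D$. This gives $L(G_D(1))$.

Now fix an endogenous $f$, and add $j$ endogenous copies of $f$ with fresh constants in the last attribute. The fact $f$ has no effect when a copy is present, so its Shapley value becomes $\int_0^1(1-p)^jL(\partial_fG_D)\,dp$. The polynomial $L(\partial_fG_D)$ has degree less than $|D|$. The integrals for $0\le j<|D|$ determine it, because the Hilbert matrix is invertible. Summing over $f$ and using (1) gives the derivative of $L(G_D(p))$, which we integrate. ∎

**Lemma 4.3.** *If $\alpha$ is polynomially bounded, then for every bag $B$, the numbers $\alpha(B')$ for $B'\subseteq B$ have polynomial length and a common denominator of polynomial length, measured in the size of $B$.*

*Proof.* The first claim follows from Lemma 4.2 with $d=0$. Let $B=\{\!\!\{v_1,\dots,v_n\}\!\!\}$, and let $\delta$ be the least common denominator. The multilinear polynomial
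$$\Psi(c_1,\dots,c_n)=L\Bigl(\prod_i\bigl(1+c_i(z_{v_i}-1)\bigr)\Bigr)$$
takes the values $\alpha(B')$ on $\{0,1\}^n$. Thus $\delta\Psi$ has integer coefficients, and by minimality it is nonzero modulo every prime $\ell$ that divides $\delta$.

For $\mathbf k\in[2n]^n$, put $\Psi_{\mathbf k}(q)=\Psi(1-q^{k_1},\dots,1-q^{k_n})$. This equals $L(G_D(1-q))$ for a database $D$ of polynomial size for $P_0$. By Lemma 4.2, its coefficients have a common denominator $\delta_{\mathbf k}$ of polynomial length.

The elements $1-q^j$, for $j\in[2n]$, are distinct in the field $\mathbb F_\ell(q)$. By the Schwartz–Zippel lemma, $\delta\Psi_{\mathbf k}$ is nonzero modulo $\ell$ for at least half of the vectors $\mathbf k$. For these, the full power of $\ell$ in $\delta$ divides $\delta_{\mathbf k}$. Summing over $\ell$ gives $\log\delta\le2\,\mathbb E_{\mathbf k}\log\delta_{\mathbf k}$. ∎

From now on in this section, $\alpha$ is polynomially bounded. By Lemma 4.3, all oracle answers have polynomial length.

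**Lemma 4.4.** *Let $\Psi\in\mathbb Q[z]$ be a polynomial, and let $N$ bound its degree and the total length of the values that index its variables. Suppose that we know a positive integer $\beta\le2^N$ such that $\beta\Psi$ has integer coefficients whose absolute values sum to at most $2^N$.*

*Suppose also that, for every prime $\ell\nmid\beta$, we can compute $L(\Psi_\ell)$ in time $\mathrm{poly}(N,\ell)$, where $\Psi_\ell\equiv\Psi\pmod\ell$ is an integer polynomial of degree at most $N$ in the same variables. Then we can compute $L(\Psi)$ in time $\mathrm{poly}(N)$.*

*Proof.* Apply Lemma 4.3 to the bag with $N$ copies of each relevant value, and let $\delta$ be the common denominator. There is a known $T=\mathrm{poly}(N)$ such that $\delta$ and the numerator and denominator of $L(\Psi)$ have absolute value at most $2^T$. If $\ell\nmid\beta\delta$, then $L(\Psi_\ell)\equiv L(\Psi)\pmod\ell$.

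We do not know $\delta$, so we form $2T+1$ disjoint groups, each with $2T+2$ primes, from the smallest primes that do not divide $\beta$. At most $T$ groups contain a divisor of $\delta$. Every other group yields $L(\Psi)$ by Chinese remaindering and rational reconstruction [8, Chapter 5]. We return the majority result. ∎

**Lemma 4.5.** *Given a weighted forest $F$ with integer weights in binary, we can compute $L(\Phi(F))$ in polynomial time.*

*Proof.* For a prime $\ell$, find a primitive root $g$ modulo $\ell$. If $c_\nu\equiv1\pmod\ell$, give $\nu$ an exogenous fact. Otherwise, find $k\in[\ell-1]$ with $c_\nu\equiv1-g^k\pmod\ell$, and give $\nu$ exactly $k$ endogenous facts. Exhaustive search takes time polynomial in $\ell$.

For the resulting database $D$, the integer polynomial $G_D(1-g)$ is congruent to $\Phi(F)$ modulo $\ell$. Its degree in $z$ is at most the number of leaves. Lemma 4.2 gives $L(G_D(1-g))$, and Lemma 4.4 applies with $\beta=1$. ∎

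### 4.2 Superpositions

Put $u_v=z_v-1$. We work with power series in the $u_v$, truncated at a total degree $e\geq1$. We write $[Y]_e$ for the truncation of $Y$.

A *superposition of depth 0* is a variable $u_v$. A *superposition of depth $i+1$* is a sum $\sum_j\varphi_j(Y_j)$, where each $Y_j$ has depth $i$ and each $\varphi_j$ is a univariate rational polynomial without constant term.

**Lemma 4.6.** *Given $e$ in unary and a superposition $Y$ of depth $d+1$, we can compute $L([\exp Y]_e)$ in polynomial time.*

*Proof.* Consider a summand $\varphi(Y')$ of $Y$. Put $H=z_v$ if $Y'$ is the variable $u_v$, and $H=\exp Y'$ otherwise. Up to degree $e$, the summand is a polynomial in $U=H-1$ without constant term. By the Vandermonde determinant, the series $\log(1+cU)$ for $c\in[e]$ span $U,\dots,U^e$ up to degree $e$. So we can compute rationals $a_c$ with
$$\exp\varphi(Y')=\prod_{c=1}^e\bigl(1+c(H-1)\bigr)^{a_c}\qquad\text{up to degree }e.$$
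By recursion, $\exp Y$ is given by (3) for a forest of polynomial size with integer weights, except that the factor of each node $\nu$ is raised to a rational exponent $a_\nu$.

Each such power expands as $(1+W)^a=\sum_{i\le e}\binom aiW^i$, where $W$ has no constant term. Let $\beta_0$ be $e!$ times a common denominator of the exponents. Then $\binom ai\beta_0^i$ is an integer for $i\leq e$, so $\beta=\beta_0^{(d+1)e}$ clears the denominators of $[\exp Y]_e$. The sum of the absolute values of its coefficients is at most $2^{\mathrm{poly}}$, since each of the $d+1$ levels increases the logarithm of this sum at most polynomially.

Let $\ell\nmid\beta$ be a prime, so that $\ell>e$. Replace each exponent by its residue in $\{0,\dots,\ell-1\}$. This preserves all the binomial coefficients modulo $\ell$. The new exponents can be removed by replicating subtrees, which gives an ordinary weighted forest $F_\ell$ with
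$$[\Phi(F_\ell)]_e\equiv[\exp Y]_e\pmod\ell.$$
Its size is polynomial in the input size and $\ell$.

Multiplying the leaf weights of $F_\ell$ by an integer $t$ replaces every $u_v$ by $tu_v$. Hence, Lemma 4.5 and interpolation in $t$ give the value of $L$ on each homogeneous part of $\Phi(F_\ell)$, and thus on $[\Phi(F_\ell)]_e$. Lemma 4.4 completes the proof. ∎

*Proof of Theorem 4.1.* By (1) and interpolation, it suffices to compute $L(G_D(p))$ for rational $p\in[0,1]$. Let $\tau$ be localized on $R$. If $r=0$, then $G_D$ is a polynomial in one variable, and we only need the values of $\alpha$ from Lemma 4.2. So assume $r\ge1$.

Let $e=\max(1,|Q(D)|)$, which bounds the degree of $G_D$. All polynomials in (2) equal 1 at $u=0$. For an inner node $\nu$, put
$$Y_{\nu,m}=\log H_{\nu,m}=\sum_{\nu'\text{ child of }\nu}\log G_{\nu',m}.$$
At level $r-1$, this is a superposition of depth 1. For an inner child $\nu'$, we have
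$$\log G_{\nu',m}=\log\Bigl(1+\sum_{j\ge1}\Pr[M_{\nu'}=j]\,(\exp Y_{\nu',mj}-1)\Bigr).$$
On a filter level, only $j=1$ occurs. The right side is then a univariate series in $Y_{\nu',m}$, and the depth grows by one. On a multiplier level, the inner sum adds one to the depth and the logarithm adds another.

Thus $Y_{\mathrm{root},m}$ has depth $h(Q,R)+1$, which we pad to $d+1$. The number of levels is fixed, so all indices $m$ and all expressions have polynomial size. Finally,
$$L(G_D)=\sum_j\Pr[M_{\mathrm{root}}=j]\;L([\exp Y_{\mathrm{root},j}]_e),$$
and Lemma 4.6 evaluates each term. ∎

## 5 The Height Bound Is Exact

**Theorem 5.1.** *There is a computable, integer-valued, polynomially bounded aggregate function $\alpha^*$ with the following property. Every q-hierarchical CQ $Q$ without self-joins has a localized value function $\tau_Q$ such that, for all $d\ge0$,*
$$\mathrm{SV}(\alpha^*,\tau_Q,Q)\le\mathrm{SV}_d(\alpha^*)\quad\Longleftrightarrow\quad h(Q)\le d.$$
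*The equivalence also holds for randomized reductions.*

The direction from right to left is Theorem 4.1. This section proves the other direction.

### 5.1 The Aggregate Function

Using Cantor's pairing, regard each positive integer $v$ as a pair of a *weight* $\zeta(v)\ge1$ and a *color* $\mathrm{col}(v)\ge0$, both at most $v$. Every other rational has weight 1 and color 0. Let $\mu_B(w)$ be the number of elements of the bag $B$ with color $w$.

A *table* $\Theta$ assigns to each finite nonempty set $\Gamma$ of positive colors an integer $0\le\Theta(\Gamma)\le\min\Gamma$. Define
$$\alpha_\Theta(B)=\Bigl(\prod_{v\in B}\zeta(v)\Bigr)\sum_\Gamma\Theta(\Gamma)\prod_{w\in\Gamma}\mu_B(w).\tag{4}$$
The sum is at most $2^{|B|}$ times the largest color in $B$, so $\alpha_\Theta$ is polynomially bounded. We will take $\alpha^*=\alpha_\Theta$ for a suitable table.

For $Q$ of positive height, fix an atom $R$ with $h(Q,R)=h(Q)$ and a variable $x\in X_r$. The function $\tau_Q$ reads the constant assigned to $x$ as the code of a pair and returns its first component. It returns 0 if the constant is not such a code. If $h(Q)=0$, any localized $\tau_Q$ will do.

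### 5.2 Blocks and Ranks

A *block* is a list $W_1,\dots,W_k$ of disjoint sets of positive colors. Consider the real polynomial ring in variables $\varepsilon_w$, for $w\in\bigcup_iW_i$, modulo the relations $\varepsilon_w\varepsilon_{w'}=0$ whenever $w$ and $w'$ lie in the same $W_i$, including $w=w'$. An element has *type* $I\subseteq[k]$ if each of its monomials has one variable from each $W_i$ with $i\in I$, and no others. Every element is a sum of *components* of distinct types. An element of nonempty type has square zero.

A *formula of depth 0* is an element of a singleton type. A *formula of depth $j$, type $I$, and fan-in $s$* is a linear combination of at most $s$ products. The factors of each product are formulas of depth $j-1$ and fan-in $s$ whose types partition $I$. A product may have one factor, so depth can always be padded.

Each index $i$ will have a nonzero integer *charge* $\sigma_i$. We arrange the coefficients of an element of type $I$ in a matrix. Its rows are indexed by $\prod_{i\in I,\sigma_i>0}W_i$ and its columns by $\prod_{i\in I,\sigma_i<0}W_i$. The *rank* of the element is the rank of this matrix. For any element $Y$, let $\mathrm{Mat}(Y)$ be the matrix of its component of type $[k]$.

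**Lemma 5.2** (after [10]). *For all integers $\Delta,C\ge1$, there are $k$, $\omega$, and charges $\sigma_1,\dots,\sigma_k$ with sum zero and $|\sigma_i|\le\omega$, such that the following holds for every integer $b\ge2$. Let $|W_i|=b^{|\sigma_i|}$, $n=b^\omega$, and $N=\prod_{\sigma_i>0}|W_i|$.*

1. *Every formula of depth $\Delta$, type $[k]$, and fan-in $s$ has rank at most $s^\Delta Nn^{-C/2}$.*
2. *Some product of formulas of depth $\Delta$ and fan-in $n$, whose types partition $[k]$, has rank $N$.*

The proof is in Appendix A.1. Below, we always use a block from this lemma with $\Delta=d+1$.

Write $\widehat G$ for the image of a polynomial $G$ under the substitution $z_v\mapsto\zeta(v)(1+\varepsilon_{\mathrm{col}(v)})$, where $\varepsilon_w=0$ for colors outside the block. The image of $z^B$ is $\prod_{v\in B}\zeta(v)\cdot\prod_w(1+\mu_B(w)\varepsilon_w)$. For an instance $(D,f)$, put
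$$\mathrm{Mat}(D,f)=\int_0^1\mathrm{Mat}\bigl(\widehat{\partial_fG_D}(p)\bigr)\,dp.$$
Let $\Theta_W$ be the $N\times N$ matrix of table entries on the sets that consist of one color from each $W_i$. By (1) and (4), the Shapley value for $\alpha_\Theta$ is
$$\langle\Theta_W,\mathrm{Mat}(D,f)\rangle+(\text{a term independent of }\Theta_W),\tag{5}$$
where $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

For a ring element $Y$ with positive constant term $Y_0$, put $J(Y)=\log(Y/Y_0)$. The series terminates, and $J$ turns products into sums.

**Lemma 5.3.** *Let $(D,f)$ be an instance of $\mathrm{SV}_d$ of size at most $s$. Then*
$$\operatorname{rank}\mathrm{Mat}(D,f)\le2s\,(sk^k)^{d+1}Nn^{-C/2}.$$
*For large $s$, the matrix $s!\,\mathrm{Mat}(D,f)$ has integer entries of absolute value at most $2^{s^2}$.*

*Proof.* Consider a forest $F$ with $j$ levels, at most $s$ nodes, and weights in $[0,1]$. All constant terms that arise in (3) after the substitution are positive. We claim that every nonzero component of $J(\widehat{\Phi(F)})$ is a formula of depth $j-1$ and fan-in $sk^k$.

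For $j=1$, each node contributes a multiple of one variable. For $j>1$, a root $\nu$ contributes $J(1+c_\nu(\widehat H_\nu-1))$, which is a univariate polynomial in $J(\widehat H_\nu)$. Its component of type $I$ is a linear combination of products of components of $J(\widehat H_\nu)$, with one product for each of the at most $k^k$ partitions of $I$. Summing over the roots proves the claim.

Taking the exponential adds one more to the depth. So, for $p\in[0,1]$, the type-$[k]$ component of $\widehat G_D(p)$ is a formula of depth $d+1$ and fan-in $sk^k$. The integrand that defines $\mathrm{Mat}(D,f)$ is a difference of two such matrices, and has degree less than $s$ in $p$. The integral is thus a linear combination of $2s$ such matrices, and Lemma 5.2(1) applies.

For the second statement, every answer of $P_d$ has its own fact in $R_d$, which spells out its value. Hence, the entries of $\mathrm{Mat}(\widehat{z^B})$ are integers in $[0,2^{2s}]$ for every bag $B$ that occurs. The matrix $\mathrm{Mat}(D,f)$ is an average of differences of such matrices over the orders of at most $s$ facts. ∎

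The next lemma is the counterpart for CQs of greater height. Its exponent does not depend on $C$ or $k$.

**Lemma 5.4.** *Let $h(Q)>d$. There is a constant $c$, depending only on $Q$, with the following property. Fix $C$, and consider blocks whose colors have $O(\log n)$ bits. For all sufficiently large $b$, there is an instance $(D,f)$ for $Q$ and $\tau_Q$ of size at most $n^c$ with*
$$\operatorname{rank}\mathrm{Mat}(D,f)\ge N/n^c.$$

The proof is in Appendix A.2. It shows that a filter level can simulate one layer of a formula, and a multiplier level can simulate two.

### 5.3 Defeating a Reduction

**Lemma 5.5.** *Let $h(Q)>d$, and let $\mathcal M$ be a randomized oracle machine that runs in polynomial time for every oracle. Let $\Theta$ be a table with finitely many nonzero entries, and let $K_0$ be an integer. We can set the entries of $\Theta$ on a block of colors greater than $K_0$ so that, on some instance, $\mathcal M$ with oracle $\mathrm{SV}_d(\alpha_\Theta)$ computes $\mathrm{SV}(\alpha_\Theta,\tau_Q,Q)$ with probability less than $2/3$.*

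*Proof.* Suppose that $\mathcal M$ takes at most $m^g$ steps on large inputs of size $m$. Take $c$ from Lemma 5.4, and choose $C>2c(g(d+5)+1)$. This fixes $k$. Let $b$ be large, and put $s=n^{cg}$ and $K=12N^2$. Use consecutive colors starting just above $\max(K,K_0)$. Since $N\le n^k$, they have $O(\log n)$ bits. Let $T$ be the matrix of the instance from Lemma 5.4.

Fix the random choices of $\mathcal M$. For a given $\Theta_W$, the machine asks at most $s$ queries, each of size at most $s$. Let $T_1,T_2,\dots$ be their matrices, multiplied by $s!$. By Lemma 5.3, the sum $\varrho$ of their ranks is $O_k(s^{d+3}Nn^{-C/2})$. By the choice of $C$, for large $b$ we have
$$\varrho\,(s^2+\log_2N+2)<N/n^c\le\operatorname{rank}T.\tag{6}$$

We find a nonzero change of $\Theta_W$ that these queries cannot detect, using the pigeonhole argument of Siegel's lemma. Select $\operatorname{rank}T$ independent rows of $T$. Select also at most $\varrho$ columns of the $T_i$ that span all their columns. The inner products of a 0/1 vector with these columns take at most $(2N2^{s^2}+1)^\varrho$ joint values. By (6), two distinct 0/1 vectors supported on the selected rows have the same inner products.

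Their difference $\xi$ satisfies $\xi^\top T_i=0$ for all $i$, and $\xi^\top T\ne0$. Place $\xi$ in a column where $\xi^\top T$ is nonzero, and put zeros elsewhere. This gives a matrix $E$ with entries in $\{-1,0,1\}$ such that
$$\langle E,T_i\rangle=0\ \text{ for all }i,\qquad\langle E,T\rangle\ne0.$$
Choose $E$ by a fixed rule from the list of queries.

Now draw the entries of $\Theta_W$ uniformly from $\{0,\dots,K\}$. The probability that some entry equals $0$ or $K$ is at most $2N^2/(K+1)<1/6$. Otherwise, $\Theta_W+E$ is also in range. By (5) and induction on the queries, $\mathcal M$ has the same run on $\Theta_W+E$ as on $\Theta_W$, while the correct output is different.

The map $\Theta_W\mapsto\Theta_W+E$ is injective, because the run on the image determines $E$. It sends tables on which $\mathcal M$ is correct to tables on which it is wrong. So the success probability $\pi$ satisfies $\pi-1/6\le1-\pi$, that is, $\pi\le7/12$. Averaging over the random choices of $\mathcal M$ gives the required $\Theta_W$. ∎

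*Proof of Theorem 5.1.* We diagonalize in stages, as in oracle constructions [2]. Enumerate all triples $(Q,d,\mathcal M)$, where $h(Q)>d$ and $\mathcal M$ is a randomized oracle machine with a polynomial clock. Start with the zero table and $K_0=0$.

At each stage, apply Lemma 5.5. Then increase $K_0$ beyond all colors in the block, in the chosen instance, and in any query that $\mathcal M$ has time to write on that instance. Later stages change only entries $\Theta(\Gamma)$ with $\min\Gamma>K_0$, so they preserve the failure of $\mathcal M$.

The conclusion of Lemma 5.5 can be checked by a finite computation, so each stage can be carried out by exhaustive search. Every entry is final after finitely many stages, once $K_0\geq\min\Gamma$. The limit table is therefore computable, and $\alpha^*=\alpha_\Theta$ defeats every reduction. ∎

## 6 Discussion: Consequences for Tractability Frontiers

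### 6.1 Ultimate Extensions

**Corollary 6.1.** *Let $\alpha$ be a rational-valued aggregate function with $\mathrm{SV}_0(\alpha)\in\mathrm{FP}$. Then $\mathrm{SV}(\alpha,\tau,Q)\in\mathrm{FP}$ for every sq-hierarchical CQ $Q$ without self-joins and every localized $\tau$.*

This is Theorem 4.1 with $d=0$. By Theorem 2.1 for has-duplicates, no larger class has this property unless $\mathrm{FP}=\#\mathrm P$. For reductions, we get an exact answer at every height.

**Corollary 6.2.** *Assume $\mathrm{FP}\ne\#\mathrm P$, and let $Q$ be a CQ without self-joins. Then $\mathrm{SV}(\alpha,\tau,Q)\le\mathrm{SV}_d(\alpha)$ holds for all polynomially bounded $\alpha$ and all localized $\tau$ if and only if $Q$ is q-hierarchical of height at most $d$.*

*Proof.* Theorems 4.1 and 5.1 cover the q-hierarchical CQs, with no assumption. For the other CQs, take $\alpha=\mathsf{Avg}$ and apply Theorem 2.1. ∎

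Unconditionally, the problems $\mathrm{SV}_0(\alpha^*),\mathrm{SV}_1(\alpha^*),\dots$ form a strictly increasing chain under Turing reductions. Indeed, each reduces to the next by Theorem 4.1. A reduction in the opposite direction would also reduce $\mathrm{SV}(\alpha^*,\tau_{P_{d+1}},P_{d+1})$ to $\mathrm{SV}_d(\alpha^*)$, contradicting Theorem 5.1. Likewise, any finite set of q-hierarchical CQs reduces to some $P_d$, so it is not complete for the class.

### 6.2 Infinitely Many Frontiers Relative to an Oracle

**Theorem 6.3.** *Assume $\mathrm{FP}\ne\#\mathrm P$. There are a computable oracle $O$ with $\#\mathrm P\not\subseteq\mathrm{FP}^O$ and aggregate functions $\alpha_0,\alpha_1,\ldots\in\mathrm{FP}^O$ with the following property. For a CQ $Q$ without self-joins, $\mathrm{SV}(\alpha_d,\tau,Q)\in\mathrm{FP}^O$ for all localized $\tau$ if and only if $Q$ is q-hierarchical of height at most $d$.*

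*Proof.* Build tables $\Theta_0,\Theta_1,\dots$ simultaneously, and let $O$ answer all the problems $\mathrm{SV}_d(\alpha_{\Theta_d})$. The stage for $(Q,d,\mathcal M)$ changes only $\Theta_d$. Queries about other tables do not depend on the new block, so the proof of Lemma 5.5 still applies.

We add a stage for each deterministic polynomial-time oracle machine. At any stage, only finitely many table entries are nonzero, and the current oracle is in FP. To see this, evaluate (3) in the fixed finite-dimensional ring with relations $\varepsilon_w^2=0$ for the finitely many colors in use, and apply (1). Since $\mathrm{FP}\ne\#\mathrm P$, the machine with the current oracle errs on some instance of #SAT. We find such an instance and preserve the run by increasing $K_0$. This ensures $\#\mathrm P\not\subseteq\mathrm{FP}^O$.

Put $\alpha_d=\alpha_{\Theta_d}+\mathsf{Avg}$. It is in $\mathrm{FP}^O$ by Lemma 4.2. The Shapley value is linear in the aggregate function, and the average is tractable on q-hierarchical CQs. For those CQs, the claim follows from Theorem 4.1 and the diagonalization.

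For any other $Q$, let $\tau$ be #P-hard for the average. Write $\tau=\tau_1-\tau_2$ with $\tau_1=\min(\tau,0)$ and $\tau_2=\min(-\tau,0)$. Both functions are localized and nonpositive, and $\alpha_d$ equals the average on nonpositive bags. Since the average is linear in the value function, at least one of $\mathrm{SV}(\alpha_d,\tau_1,Q)$ and $\mathrm{SV}(\alpha_d,\tau_2,Q)$ is outside $\mathrm{FP}^O$. ∎

## 7 Concluding Remarks

For CQs without self-joins and localized value functions, we determined which q-hierarchical CQs reduce to each base query $P_d$ for all polynomially bounded aggregate functions. Height zero gives the ultimate extension of a single relation, and each further height is strictly harder for one fixed aggregate function.

We have not exhibited a new frontier for a polynomial-time aggregate function without an oracle. Making $\alpha^*$ computable in polynomial time would prove $\mathrm{FP}\ne\#\mathrm P$, since its Shapley problems would then lie in $\mathrm{FP}^{\#\mathrm P}$. Whether such an example follows from a standard complexity assumption is open. Our reduction also uses the existential variables of $P_d$, and we do not know whether they can be removed.

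## A Omitted Proofs from Section 5

### A.1 Proof of Lemma 5.2

**The charges.** Put $\lambda_0=\lambda_1=1$, and define
$$a_j=2C\lambda_j\quad(1\le j\le\Delta+1),\qquad\lambda_{j+1}=a_j\lambda_j+\lambda_{j-1}\quad(1\le j\le\Delta).$$
Let $k=\lambda_{\Delta+2}=a_{\Delta+1}\lambda_{\Delta+1}$. Going downward from $\rho_{\Delta+1}=0$ and $\rho_\Delta=1$, define $\rho_{j-1}=a_j\rho_j+\rho_{j+1}$. Put $\omega=\rho_0+\rho_1$.

Let $\mathcal T_0$ and $\mathcal T_1$ be single leaves with charges $\rho_0$ and $-\rho_1$. For $1\le j\le\Delta$, the tree $\mathcal T_{j+1}$ has a root above $a_j$ copies of $\mathcal T_j$ and one copy of $\mathcal T_{j-1}$. Then $\mathcal T_j$ has $\lambda_j$ leaves and total charge $(-1)^j\rho_j$. We identify $[k]$ with the leaves of $a_{\Delta+1}$ copies of $\mathcal T_{\Delta+1}$. Their total charge is zero.

Write $\sigma(I)=\sum_{i\in I}\sigma_i$. We claim that, for $1\le j\le\Delta$,
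$$0<|I|<\lambda_{j+1}\quad\Longrightarrow\quad|\sigma(I)|\ge\rho_j\ge\frac{\omega}{2\lambda_{j+1}}.\tag{7}$$
Let $\mathbf x_j\in\mathbb Z^2$ count the positive and negative leaves of $\mathcal T_j$. By the recurrence, $\mathbf x_j$ and $\mathbf x_{j+1}$ form a basis of $\mathbb Z^2$. Write the count vector of $I$ as $g\mathbf x_j+g'\mathbf x_{j+1}$. It is nonzero and nonnegative, and its coordinates sum to less than $\lambda_{j+1}$. This forces $g\ne0$ and $gg'\le0$, so $|\sigma(I)|=|g\rho_j-g'\rho_{j+1}|\ge\rho_j$.

The recurrences also give $\lambda_{j+1}\rho_j+\lambda_j\rho_{j+1}=\omega$. The first summand is the larger one, which proves the second inequality in (7).

**Part 1.** The *relative rank* of an element of type $I$ is its rank divided by $\prod_{i\in I}|W_i|^{1/2}$. It is subadditive, multiplicative on disjoint types, and at most $b^{-|\sigma(I)|/2}\le1$.

We show by induction on $j\le\Delta$ that a formula of depth $j$, fan-in $s$, and type $I$ with $|I|\ge\lambda_{j+2}$ has relative rank at most $s^jn^{-C/2}$. For $j=0$ there is no such formula, since $\lambda_2>1$.

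For $j\ge1$, consider one of the at most $s$ products. If the type of some factor has size at least $\lambda_{j+1}$, the induction hypothesis bounds the relative rank of the product by $s^{j-1}n^{-C/2}$. Otherwise, there are at least $\lambda_{j+2}/\lambda_{j+1}\ge2C\lambda_{j+1}$ factors. By (7), the absolute charges of their types sum to at least $C\omega$, and the product has relative rank at most $b^{-C\omega/2}=n^{-C/2}$. Summing over the products completes the induction. The case $j=\Delta$ is Part 1.

**Part 2.** Identify $W_i$ with the strings of $|\sigma_i|$ digits in base $b$, and give each digit position the sign of $\sigma_i$. We match positions of opposite signs from the leaves upward, leaving $\rho_j$ unmatched positions of sign $(-1)^j$ in each copy of $\mathcal T_j$. At the root of $\mathcal T_{j+1}$, we match the $a_j\rho_j$ positions left by the copies of $\mathcal T_j$ to positions left by $\mathcal T_{j-1}$. Exactly $\rho_{j+1}$ remain.

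Fix the digits at the unmatched positions of a subtree. Consider the sum of the monomials on its leaves that have these digits and have equal digits at matched positions. For a leaf, this is one variable. For $\mathcal T_{j+1}$, it is a sum of $b^{a_j\rho_j}\le n$ products of such sums for the subtrees. It is therefore a formula of depth $j$ and fan-in $n$.

In $\mathcal T_{\Delta+1}$, all positions are matched. The product of the formulas for its $a_{\Delta+1}$ copies thus has an $N\times N$ permutation matrix. ∎

### A.2 Proof of Lemma 5.4

We use the levels $1,\dots,r$ of the atom $R$ that defines $\tau_Q$. Fix a transcendental $p\in(0,1)$, and put $t=2kr$. We first obtain full rank by allowing real numbers of copies of subtrees, and then return to actual databases.

**Step 1: Designs.** A *design at level $i$* is a forest on the levels $i,\dots,r$, with a value on each leaf and a real *coefficient* $a_\nu$ on each node. For a leaf or a filter node, $M_\nu$ is a Bernoulli variable with parameter $p$. A multiplier node carries nonnegative integers $\beta,\gamma$, and has $M_\nu=\beta+\mathrm{Bin}(\gamma,p)$. The *size* of a design is its number of nodes plus the sum of all these integers and all leaf weights.

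Following (2), we define for a design $F$ and an integer $m\ge0$:
$$\widehat G_{\nu,m}=\sum_j\Pr[M_\nu=j]\,\widehat H_{\nu,mj},\qquad J_m(F)=\sum_{\nu\text{ root}}a_\nu J(\widehat G_{\nu,m}),$$
$$\widehat H(F,m)=\exp(J_m(F))\prod_{\nu\text{ root}}\bigl((\widehat G_{\nu,m})_0\bigr)^t.$$
Here $\widehat H_{\nu,m}=\widehat z_v^{\,m}$ for a leaf with value $v$. For an inner node, $\widehat H_{\nu,m}=\widehat H(F',m)$, where $F'$ is the design below $\nu$. We record three properties.

- The constant terms do not depend on the coefficients. They are given by polynomials in $p$ with rational coefficients that are at least 1 on $[0,1]$.
- Taking unions of designs adds the $J_m$, and scaling the root coefficients scales them. Also, $J_0=0$.
- For a design with $j$ levels, the type-$I$ component of $\widehat H(F,m)$ is a polynomial of degree at most $j|I|$ in the coefficients. Indeed, taking logarithms and exponentials preserves a bound proportional to $|I|$, and each level introduces one further factor $a_\nu$.

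**Step 2: Realizing formulas.** Let $h_i$ be the total cost of the levels $i,\dots,r-1$. Thus $h_r=0$ and $h_1=h(Q)$.

*Claim. For each level $i$ there is $c_i$, depending only on $Q$, such that the following holds. For all integers $1\le m\le\mu$ and every formula $Y$ of depth $h_i$ and fan-in $n$, some design $F$ at level $i$ of size $O_k((\mu n)^{c_i})$ satisfies $J_m(F)=Y$ and $J_{m'}(F)=0$ for all $m'\in[\mu]\setminus\{m\}$.*

We use downward induction on $i$. By linearity, at a cost of a factor $n$ in size, it suffices to treat one variable when $i=r$ and one product when $i<r$. Put $\theta(x)=px/(1-p+px)$.

*Leaves.* A leaf of weight $\zeta$ and color $w$ has $J(\widehat G_{\nu,m'})=m'\theta(\zeta^{m'})\,\varepsilon_w$. The rational functions $\theta(\zeta^{m'})$, for $m'\in[\mu]$, vanish to distinct orders at $\zeta=0$. Hence, a nontrivial linear combination of them is nonzero, and its numerator has degree at most $\mu^2$. The matrix $(\theta(\zeta^{m'}))$, with $m'\in[\mu]$ and $\zeta\in[\mu^2+1]$, therefore has rank $\mu$. Suitable coefficients on $\mu^2+1$ leaves of color $w$ realize $Y=\varepsilon_w$.

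*Filters.* Let $Y=Y_1\cdots Y_e$, with factors of depth $h_{i+1}$, and take designs for these factors with the same $m$ and $\mu$. For $T\subseteq[e]$, place their union below a node $\nu_T$. Set the root coefficients to zero in the designs with indices outside $T$. Then $J(\widehat G_{\nu_T,m'})=0$ for $m'\in[\mu]\setminus\{m\}$. Since $Y_j^2=0$, we also have
$$J(\widehat G_{\nu_T,m})=\log\Bigl(1+\theta(\eta)\Bigl(\prod_{j\in T}(1+Y_j)-1\Bigr)\Bigr),$$
where $\eta$ is the constant term of $\widehat H_{\nu_T,m}$ and does not depend on $T$.

Summing with signs $(-1)^{e-|T|}$ cancels every monomial that misses some $Y_j$, and leaves $\kappa(\theta(\eta))\,Y_1\cdots Y_e$. Here $\kappa$ is a rational polynomial with linear coefficient 1. As a function of $p$, the number $\theta(\eta)$ is a rational function over $\mathbb Q$ with value 0 at $p=0$ and value 1 at $p=1$. It is therefore transcendental at our $p$, and $\kappa(\theta(\eta))\ne0$. Dividing the signs by this number gives the coefficients of the $\nu_T$.

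*Multipliers.* Let $Y=Y_1\cdots Y_e$. Each $Y_j$ is now a linear combination of at most $n$ products of formulas of depth $h_{i+1}$. A *piece* is a nonempty subset of the factors of one of these products. Number the pieces $1,\dots,\gamma$, where $1\le\gamma\le kn2^k$, and put $\beta=\mu\gamma$. The integers $m'(\beta+j)$, for $m'\in[\mu]$ and $0\le j\le\gamma$, are pairwise distinct and at most $\mu'=\mu(\beta+\gamma)$.

For each piece $j=\{Z_1,\dots,Z_g\}$ and each of its factors, apply the induction hypothesis with the index $m(\beta+j)$ and the bound $\mu'$. Scale the design for $Z_1$ by a real number $\xi_j$. Place all these designs below a node $\nu$ with $M_\nu=\beta+\mathrm{Bin}(\gamma,p)$. Then $J(\widehat G_{\nu,m'})=0$ for $m'\in[\mu]\setminus\{m\}$, and
$$\frac{\widehat G_{\nu,m}}{(\widehat G_{\nu,m})_0}=1+\sum_{j=1}^\gamma\pi_j\bigl((1+\xi_jZ_1)(1+Z_2)\cdots(1+Z_g)-1\bigr),$$
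where the $Z$'s in term $j$ are those of piece $j$. The numbers $\pi_j$ are positive and do not depend on the $\xi$'s.

Term $j$ contributes $\pi_j\xi_jZ_1\cdots Z_g$, together with multiples of the products of smaller pieces. Choosing the $\xi_j$ in decreasing order of piece size, we can make the sum equal to any linear combination of the products of pieces. In particular, for each $T\subseteq[e]$ we obtain a node $\nu_T$ with $J(\widehat G_{\nu_T,m})=\log(1+\sum_{j\in T}Y_j)$. Finally,
$$\sum_{T\subseteq[e]}(-1)^{e-|T|}\log\Bigl(1+\sum_{j\in T}Y_j\Bigr)=(-1)^{e-1}(e-1)!\;Y_1\cdots Y_e,$$
which gives the coefficients of the $\nu_T$.

Each inductive step uses $O_k(n^2)$ designs of the next level, with a bound of $O_k(\mu^2n)$ in place of $\mu$. So the exponents $c_i$ depend only on $Q$, and the claim is proved.

**Step 3: Integer coefficients.** Let $Y_1\cdots Y_e$ be the product from Lemma 5.2(2). Its factors have depth $d+1\le h_1$. The claim with $m=\mu=1$ gives a design $F$ at level 1 with $J_1(F)=Y_1+\dots+Y_e$. The type-$[k]$ component of $\widehat H(F,1)$ is a positive multiple of $Y_1\cdots Y_e$, so it has rank $N$.

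Now regard the coefficients of $F$ as indeterminates. The determinant of $\mathrm{Mat}(\widehat H(F,1))$ is a nonzero polynomial of degree at most $Nkr$. We use the multiplicity Schwartz–Zippel lemma [7, Lemma 8]: a nonzero polynomial of degree at most $g$ vanishes with expected multiplicity at most $g/|S|$ at a point with independent uniform coordinates from a finite set $S$.

At a point where the matrix has corank $j$, the determinant vanishes with multiplicity at least $j$, since constant row operations make $j$ rows vanish there. With $S=\{0,\dots,t\}$, the expected corank is at most $Nkr/(t+1)<N/2$. Fix coefficients in $S$ for which the rank is at least $N/2$.

**Step 4: A database.** From the leaves upward, replace each node $\nu$ and its subtree by $t$ copies. In $t-a_\nu$ of the copies, change all colors to 0 and keep the weights. Such a copy contributes only its constant term. So the recursion (2) on the expanded forest yields exactly $\widehat H(F,1)$.

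Give each node of the expanded forest a distinct identifier. The identifier of a leaf is the code of a pair consisting of its value and a serial number. For a node of level $i$, insert the images of the atoms of $S_i$ under the following assignment. For $j\le i$, the variables of $X_j$ receive the identifier of the level-$j$ node on its path. All other variables receive 0. At leaves and filter nodes, make one of these facts endogenous and the others exogenous.

At a multiplier node, choose a free variable $y$ of $S_i$ that is not in $R$, and an atom that contains $y$. Insert the images for all $y\in[\beta+\gamma]$. Make $\gamma$ of the images of the chosen atom endogenous, and all other facts exogenous. Finally, insert the atoms of $S_0$ as exogenous facts, with all variables set to 0.

In this database $D_0$, each forest node has the prescribed distribution of $M_\nu$, the root has $M_\nu=1$, and every other node has $M_\nu=0$. By Lemma 3.1, $\mathrm{Mat}(\widehat G_{D_0}(p))$ has rank at least $N/2$.

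**Step 5: A Shapley instance.** For $0\le j\le|D_0|$, extend $D_0$ by $j+1$ new root-to-leaf paths. Their inner nodes have only exogenous facts and $M_\nu=1$. Each new leaf has one endogenous fact and a value of weight 2 and color 0. Let $f$ be one of these endogenous facts, and call the database $D^{(j)}$.

Each of the other $j$ paths multiplies $\widehat G$ by $1+p$. The path of $f$ contributes the factor $2-1=1$ to $\widehat{\partial_fG}$. Hence,
$$\mathrm{Mat}(D^{(j)},f)=\int_0^1(1+p')^j\,\mathrm{Mat}(\widehat G_{D_0}(p'))\,dp'.$$
These $|D_0|+1$ integrals form a basis of the linear functionals on polynomials of degree at most $|D_0|$. So $\mathrm{Mat}(\widehat G_{D_0}(p))$ is a linear combination of the matrices $\mathrm{Mat}(D^{(j)},f)$, and one of them has rank at least $N/(2|D_0|+2)$.

All these databases have $O_k(n^{c'})$ facts, for a constant $c'$ that depends only on $Q$, and their constants have $O(\log n)$ bits. For large $b$, the lemma holds with $c=c'+1$. ∎
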